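# The Cost of Separating Data Modeling from Constrained Dynamic Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the states of a Markov Decision Process (MDP) be segmented once, before the resource constraints are known, without harming any later allocation? We study this question when rewards and costs will be functions of an outcome with $K$ possible values. For a fixed horizon and number of actions, we prove that $O(\epsilon^{-2}\log K)$ *unconstrained* value functions per period suffice for all such constrained problems at once. Reward and budgets are met to within $\epsilon$, whatever the number of states or constraints, and no stationarity is assumed. The resulting number of segments, $K^{O(1/\epsilon^2)}$, is optimal up to the constant in the exponent when $\epsilon$ is small and $K\ge\epsilon^{-16}$.

In the worst case, the number of bits per customer must grow exponentially with the horizon. This remains true when every action preserves the population distribution and no policy inflates it by more than a factor linear in the horizon. If such a bound holds for each individual transition, polynomially many bits suffice.

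## 1. INTRODUCTION

Decision systems are commonly built in two stages. A modeler reduces each customer to a segment or a few scores, and an optimizer later allocates resources on the basis of that summary. Abe, Melville, Reddy, Pendus and Jensen [1] argued that this division can fail when decisions are made over time. They proposed a method that interleaves segmented regression with constrained optimization, analyzed its idealized form under a stationarity condition, and asked when such integration significantly outperforms the alternatives.

A marketing example shows the difficulty. Suppose that a promotion pays off only if some department has the capacity to follow it up months later. Two customers with equal unconstrained values may be headed for different departments. A segmentation that merges them works under ample budgets and fails under tight ones. With $K$ departments there are $2^K$ patterns of shortage, so it seems that the modeler must either know the budgets or prepare for exponentially many of them.

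We measure what ignorance of the constraints costs, in bits per customer. A modeler who knows the problem can label each customer with one of the $k$ actions, using $\log_2 k$ bits. For a modeler who knows only the $K$ outcomes on which rewards and costs will depend, we prove the following.

* **Logarithmically many value functions suffice.** For a fixed horizon $H$ and fixed $k$, a decision tree on $O(\epsilon^{-2}\log K)$ unconstrained Q-functions per period serves every constrained problem to within $\epsilon$ (Theorem 3.1). For $H\ge2$, small $\epsilon$ and large $K$, this order of bits is necessary, even if only departmental budgets are unknown (Theorem 5.1).
* **The horizon is expensive.** For randomized segmentations, accuracy $2^{-H-1}$, large $K$ and $k$ a power of two, the worst-case number of bits grows exponentially in $H$ with base $\Theta(k\log k)$ (Corollary 5.1). For large $k$ this outgrows the number of action sequences.
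* **Stationarity of the population does not remove this expense.** The exponential cost persists under the strong stationarity condition of [1], even when no policy multiplies the share of any state by more than $O(H)$ (Theorem 5.2). The cost is polynomial when the corresponding bound holds for each transition (Theorem 3.3).

These results concern the size of a model. The trees are constructed from the true MDP, and we do not claim that they can be found efficiently. Section 4 gives a larger segmentation that is computed directly from a simulator.

Several lines of past work are related. For one-step decisions, omnipredictors [11] provide a single predictor for many constrained objectives; see also [22] on what to predict for allocation. State abstractions preserve the optimal values of one task [15] or of a distribution of tasks [2], and value functions have been proposed as generic features [6]. Preserving the values of every task in an $\epsilon$-net of ours would give a bound exponential in $K$ on the number of bits. Sparse sampling [12] can be read as a randomized segmentation with about $\epsilon^{-2H}\log K$ bits. We know of no earlier matching bounds for this problem. The distinction between bounds on populations and on transitions is known to matter for the sample complexity of batch reinforcement learning [8, 21].

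Our upper bound follows the refinement pattern of weak regularity lemmas [9, 16], and uses the layer-by-layer Rademacher estimate familiar from neural networks [4]. The estimator in Section 4 is multilevel Monte Carlo [10], as applied to nested expectations and Bellman equations in [5, 20]. The lower bounds treat an MDP as a game against nature [18]. They draw on random access codes [3] and the sum-check protocol [17]. A factor $k\log k$ similar to ours occurs in the VC dimension of $k$-fold unions [7].

Section 2 sets up the problem, and Section 3 proves the main upper bounds. Section 4 describes a two-stage algorithm, Section 5 gives the lower bounds, and Section 6 lists what remains open.

## 2. PRELIMINARIES: POPULATIONS AND SEGMENTATIONS

A *population* has a finite state space $S$, a set $A$ of $k\ge2$ actions, a set $Z$ of $K\ge2$ outcomes, and an initial distribution $\mu$. Action $a$ in state $s$ produces an outcome with law $\rho(\cdot|s,a)$ and a next state with law $\tau(\cdot|s,a)$. Periods are indexed by $0\le t<H\le\infty$. The discount factor is $\gamma\in(0,1]$, and we require $W=\sum_{t<H}\gamma^t<\infty$.

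The *profile* $x^\pi$ of a policy $\pi$ lists the distributions $x^\pi_t$ of the outcome in each period. We use the norm
$$\|x\|=\sum_{t<H}\gamma^t\|x_t\|_1 .$$
An *allocation problem* specifies rewards $R_t:Z\to[0,1]$ and any number of resources $i$, with costs $C_{i,t}:Z\to[0,1]$ and budgets $B_{i,t}$. It asks to
$$\text{maximize }\sum_t\gamma^t\langle R_t,x^\pi_t\rangle\quad\text{subject to}\quad\langle C_{i,t},x^\pi_t\rangle\le B_{i,t}\ \text{ for all } i,t .$$
The constraints thus apply to the actual population in each period. The *overdraft* on resource $i$ is $\sum_t\gamma^t(\langle C_{i,t},x^\pi_t\rangle-B_{i,t})_+$. The reward and each overdraft are 1-Lipschitz functions of the profile.

An outcome might record a department, an action and a response. A known reward and $r$ known costs, depending arbitrarily on $(s,a)$ and taking values in $[0,1]$, are also covered. They are the means of $r+1$ random bits, so that $\log_2K=r+1$.

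A *segmentation* with $m$ segments assigns each state one of $m$ labels in each period. It is *randomized* if the label is drawn afresh from a distribution depending on the period and the state. A *segment policy* sees only the labels so far, its own past actions, and private random bits.

**Definition 1.** *A segmentation is $\epsilon$-sufficient if for every policy $\pi$ there is a segment policy $\pi'$ with $\|x^\pi-x^{\pi'}\|\le\epsilon$.*

With such a segmentation, every feasible allocation problem has a segment policy that loses at most $\epsilon$ in reward and overdraws each resource by at most $\epsilon$.

Segment policies have a linear description, the sequence form [13]. For a history $h=(u_0,a_0,\dots,u_t,a_t)$ of labels and actions, let $w(h)$ be the probability that the policy plays these actions when shown these labels. The possible vectors $w$ are exactly the solutions of
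$$w\ge0,\qquad w(\emptyset)=1,\qquad \sum_a w(h,u,a)=w(h)\ \text{ for all } h,u. \tag{1}$$
Let $P_t(h,z)$ be the probability of history $h$ and outcome $z$ in period $t$ when actions are uniformly random. Then
$$x_t^\pi(z)=k^{t+1}\sum_h w(h)P_t(h,z). \tag{2}$$
Hence the profiles of segment policies form a compact convex set. For $H=\infty$ this follows by giving the solutions of (1) the product topology.

A *price schedule* $c$ is a sequence of functions $c_t:Z\to[-1,1]$. The unconstrained MDP with reward $c$ has optimal value functions
$$Q_t^c(s,a)=E[c_t(z)+\gamma V^c_{t+1}(s')\mid s,a],\qquad V^c_t(s)=\max_aQ^c_t(s,a),$$
where $V_H^c=0$ if $H$ is finite. The *regret* of $\pi$ is the optimal return minus the return of $\pi$. By telescoping, it equals
$$\sum_t\gamma^tE_\pi\big[V^c_t(s_t)-Q^c_t(s_t,a_t)\big]. \tag{3}$$

**LEMMA 2.1.** *A segmentation is $\epsilon$-sufficient if and only if, for every price schedule, some segment policy has regret at most $\epsilon$.*

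PROOF. Price schedules form the unit ball of the dual norm. Approximating the profile of an optimal policy gives one direction. Conversely, suppose that a profile has distance greater than $\epsilon$ from the compact convex set of segment profiles. By the Hahn–Banach theorem, some price schedule separates it from that set by more than $\epsilon$. □

## 3. SEGMENTING WITHOUT THE CONSTRAINTS

### 3.1 Arbitrary Populations

A *Q-tree of depth $T$* is a partition of $S$ built from $T$ functions of the form $Q_t^c(\cdot,a)$. At level $j$, each cell is split according to whether the $j$-th function is below, at, or above a threshold chosen for that cell. There are at most $3^T$ segments, and a customer's segment depends only on these $T$ scores.

Fix $\delta\in[0,1]$ and transition kernels $\tau_*$ and $\tau_a$, $a\in A$, such that
$$\tau(\cdot|s,a)=(1-\delta)\tau_*(\cdot|s)+\delta\,\tau_a(\cdot|s).$$
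The choice $\delta=1$ is always available. A smaller $\delta$ means that actions seldom affect the next state. Put
$$\kappa=1+(k-1)\delta\le k,\qquad \Gamma=\sum_{l<H}(l+1)(\gamma\kappa)^l .$$

**THEOREM 3.1.** *Suppose that $\Gamma<\infty$, that is, $H<\infty$ or $\gamma\kappa<1$. For every $\epsilon>0$ there is an $\epsilon$-sufficient segmentation given in each period by a Q-tree of depth at most*
$$2k^5\,\Gamma^2\,\epsilon^{-2}\ln K .$$

PROOF. For $f=(f_1,\dots,f_n):S\to\mathbb R^n$, define
$$\mathrm{Rad}(f)=E\max_{s\in S}\sum_{j=1}^n\sigma_jf_j(s),$$
where the $\sigma_j$ are independent fair signs. The maximum is over states, so the customers play the role of hypotheses and the functions that of sample points. The first lemma turns a bound on this quantity into a tree.

**LEMMA 3.1.** *Let $\mathcal F$ be a class of functions on $S$ such that $\mathrm{Rad}(f_1,\dots,f_n)\le D\sqrt n$ for all $n$ and all $f_1,\dots,f_n\in\mathcal F$. Let $\nu$ be a distribution on $S$ and let $\eta>0$. There is a tree of depth at most $D^2/\eta^2$, with three-way splits on members of $\mathcal F$, such that every $f\in\mathcal F$ is within $\eta$ in $L^1(\nu)$ of a function constant on its cells.*

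PROOF. Start with one cell. While some $f_j\in\mathcal F$ has no such approximation, split every cell at a conditional median of $f_j$. Write $\mathrm{med}_j$ for these medians, regarded as a function of the state.

Draw $s\sim\nu$ and let $\sigma_j$ be the sign of $f_j(s)-\mathrm{med}_j(s)$. In case of a tie, use a fresh coin whose bias depends only on the cell being split. By the definition of a median, the bias can be chosen so that $\sigma_j$ is fair given that cell. Given the same cell, the earlier signs are independent of $s$. Thus $\sigma_1,\sigma_2,\dots$ are independent fair signs. Moreover,
$$E[\sigma_jf_j(s)]=E\,|f_j(s)-\mathrm{med}_j(s)|>\eta .$$
After $n\ge1$ steps we therefore have
$$n\eta<E\sum_{j\le n}\sigma_jf_j(s)\le\mathrm{Rad}(f_1,\dots,f_n)\le D\sqrt n .$$
So the process stops within $D^2/\eta^2$ steps. □

To apply the lemma to value functions we use the contraction principle.

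**THEOREM 3.2 (Ledoux and Talagrand [14]).** *If $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $\mathrm{Rad}(\psi\circ f_1,\dots,\psi\circ f_n)\le\mathrm{Rad}(f_1,\dots,f_n)$.*

By its definition, $\mathrm{Rad}$ is subadditive, positively homogeneous and invariant under $f\mapsto-f$. It does not increase when $f$ is averaged by a transition kernel. We need two further properties.

**LEMMA 3.2.** *(a) For the coordinatewise maximum, $\mathrm{Rad}(\max(f,g))\le\mathrm{Rad}(f)+\mathrm{Rad}(g)$.*

*(b) Let $p(\cdot|s)$, $s\in S$, and $\nu$ be distributions on a finite set $Y$ with $p(\cdot|s)\le\Lambda\nu$. For $f:Y\to[-M,M]^n$, the map $pf(s)=\sum_yp(y|s)f(y)$ satisfies $\mathrm{Rad}(pf)\le M\sqrt{2n\ln\Lambda}$.*

PROOF. For (a), write $\max(f,g)=\frac12(f+g)+\frac12|f-g|$ and apply Theorem 3.2 to the second term. For (b), Jensen's inequality gives, for all $s$ and all $\lambda>0$,
$$\langle\sigma,pf(s)\rangle\le\lambda^{-1}\ln\Big(\Lambda\sum_y\nu(y)e^{\lambda\langle\sigma,f(y)\rangle}\Big).$$
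The right side does not depend on $s$, and its expectation is at most $\lambda^{-1}\ln\Lambda+\lambda nM^2/2$. Take the infimum over $\lambda$. □

Fix $n$ price schedules. Let $V_t$, $Q_t(\cdot,a)$ and $r_t(\cdot,a)$ be the $n$-tuples of their values, Q-values and expected immediate rewards. Put $\omega=\sqrt{2n\ln K}$. Lemma 3.2(b), with $\nu$ uniform on $Z$ and $\Lambda=K$, gives $\mathrm{Rad}(r_t(\cdot,a))\le\omega$. The Bellman equation reads
$$V_t=\gamma(1-\delta)\tau_*V_{t+1}+\max_a\big[r_t(\cdot,a)+\gamma\delta\,\tau_aV_{t+1}\big].$$
By Lemma 3.2(a),
$$\mathrm{Rad}(V_t)\le k\omega+\gamma\kappa\,\mathrm{Rad}(V_{t+1}).$$
Hence $\mathrm{Rad}(V_t)\le k\omega G_t$, where $G_t=\sum_{l<H-t}(\gamma\kappa)^l$. For $H=\infty$ this uses $\gamma\kappa<1$ and the trivial bound $\mathrm{Rad}(V_t)\le nW$. It follows that
$$\mathrm{Rad}(Q_t(\cdot,a))\le\omega+\gamma k\omega G_{t+1}\le k\omega G_t .$$

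Let $\mathcal F_t$ consist of all $Q^c_t(\cdot,a)$, as $c$ and $a$ vary. Group any $n$ of its members by action, into groups of sizes $n_a$. Since $\sum_a\sqrt{n_a}\le\sqrt{kn}$, the hypothesis of Lemma 3.1 holds with
$$D_t=k^{3/2}G_t\sqrt{2\ln K}.$$

It remains to choose the distributions. The kernel $\bar\tau=\kappa^{-1}\big((1-\delta)\tau_*+\delta\sum_a\tau_a\big)$ is stochastic and satisfies $\tau(\cdot|s,a)\le\kappa\bar\tau(\cdot|s)$. Under every policy, the law of $s_t$ is therefore at most $\kappa^t\nu_t$, where $\nu_t=\mu\bar\tau^{\,t}$. Apply Lemma 3.1 to $\mathcal F_t$ and $\nu_t$ with $\eta_t=\epsilon G_t/(k\Gamma)$. The depth is at most $D_t^2/\eta_t^2$, which is the stated bound.

Now let $c$ be any price schedule. Let $\hat Q_t(\cdot,a)$ be the cellwise constant approximations of $Q^c_t(\cdot,a)$. Acting greedily for $\hat Q_t$ is a segment policy, and its action $\hat a$ satisfies
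$$V^c_t(s)-Q^c_t(s,\hat a)\le\sum_a|Q^c_t(s,a)-\hat Q_t(s,a)| . \tag{4}$$
By (3), its regret is at most $\sum_t(\gamma\kappa)^tk\eta_t$. This equals $\epsilon$, because $\sum_t(\gamma\kappa)^tG_t=\Gamma$. Lemma 2.1 completes the proof of Theorem 3.1. □

### 3.2 Populations with Dominated Transitions

The factor $\Gamma$ can be exponential in the horizon. It can be avoided when every transition is dominated by the population distribution.

**THEOREM 3.3.** *Suppose that $\tau(s'|s,a)\le\Lambda\mu(s')$ for all $s,a,s'$. For every $\epsilon>0$ there is an $\epsilon$-sufficient Q-tree, the same in all periods, of depth at most*
$$4k^3\Lambda^2W^2\,\epsilon^{-2}\,(\ln K+W^2\ln\Lambda).$$

PROOF. Let $\mathcal F$ consist of all $Q^c_t(\cdot,a)$, as $c$, $t$ and $a$ vary. Take $n$ members with the same action. Applying Lemma 3.2(b) to the outcome and to the next state bounds their Rademacher average by $\sqrt{2n\ln K}+W\sqrt{2n\ln\Lambda}$. After grouping by action, we may take $D^2=4k(\ln K+W^2\ln\Lambda)$.

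Apply Lemma 3.1 with $\nu=\mu$ and $\eta=\epsilon/(k\Lambda W)$. The law of $s_t$ is always at most $\Lambda\mu$, so (3) and (4) bound the regret of the greedy policy by $\epsilon$. Now use Lemma 2.1. □

## 4. A CONCRETE ALGORITHM

In this section $H<\infty$ and $0<\epsilon\le1$. We describe a modeling stage that never sees the allocation problem, and an optimization stage that never sees a state.

### 4.1 Segments from a Simulator

A simulator returns a sample of $(z,s')$ for a given pair $(s,a)$.

**THEOREM 4.1.** *For every $p>2$ there is a constant $L_p$ such that every population has an $\epsilon$-sufficient randomized segmentation whose label lists the outcomes of at most*
$$N=(L_p\,k\ln k)^H\epsilon^{-p}$$
*simulator calls. In particular, $\ln m\le N\ln K$.*

PROOF. Put $q=\lceil\log_2k\rceil+1$ and $M_j=q\,4^j(j+1)^4$. For a price schedule $c$, define random estimates at levels $n\ge0$ as follows. Set $\hat V_{H,n}=0$ and $\hat V_{t,n}=\max_a\hat Q_{t,n}(\cdot,a)$, where
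$$\hat Q_{t,n}(s,a)=\sum_{l=0}^n\big(\text{average of }M_{n-l}\text{ independent copies of }Y_l\big).$$
Each copy draws $(z,s')$ from $(s,a)$ and, with fresh recursive calls, evaluates
$$Y_0=c_t(z)+\gamma\hat V_{t+1,0}(s'),\qquad Y_l=\gamma\big(\hat V_{t+1,l}(s')-\hat V_{t+1,l-1}(s')\big)\quad(l\ge1).$$
The pattern of calls does not depend on $c$. For every $c$, the estimates can be computed from the list of outcomes alone.

We claim that, for every $s$,
$$\Big\|\max_a|\hat Q_{t,n}(s,a)-Q^c_t(s,a)|\Big\|_{L^q}\le22^{H-t}2^{-n}. \tag{5}$$
The same bound then holds for the error of $\hat V_{t,n}$, which is zero at $t=H$. We argue by backward induction, writing $U=22^{H-t-1}\ge H-t$.

The means of the $Y_l$ telescope, so the bias of $\hat Q_{t,n}(s,a)$ is at most $U2^{-n}$. The induction hypothesis also gives $\|Y_l\|_{L^q}\le3U2^{-l}$ for all $l\ge0$. By symmetrization and Khintchine's inequality, an average of $M$ independent copies of $Y$ deviates from its mean by at most $2\sqrt{q/M}\,\|Y\|_{L^q}$ in $L^q$. The total deviation is thus at most
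$$6U2^{-n}\sum_{j\ge0}(j+1)^{-2}<10U2^{-n}.$$
Taking the maximum over actions costs a factor $k^{1/q}\le2$. This proves (5).

Let $N_{t,n}$ be the number of calls made for all $k$ actions, with $N_{t,-1}=0$. Then
$$N_{t,n}\le k\sum_{l\le n}M_{n-l}(1+N_{t+1,l}+N_{t+1,l-1}).$$
By induction, $N_{t,n}\le(Lqk)^{H-t}2^{pn}$, where $L=3\sum_j(j+1)^42^{-(p-2)j}$.

Choose the least $n$ with $2H\,22^H2^{-n}\le\epsilon$. Then $2^n\le88^H/\epsilon$, which gives the bound on $N$. By (3) and (5), acting greedily for $\hat Q_{t,n}$ has regret at most $\epsilon$. Lemma 2.1 applies. □

### 4.2 Optimizing over the Segments

Suppose that we have $n$ independent episodes, logged under uniformly random actions, that record only labels, actions and outcomes. Replace $P_t$ in (2) by its empirical frequencies. When an allocation problem arrives, maximize the estimated reward over the solutions of (1), subject to each estimated overdraft being at most $2\epsilon$. This is a linear program.

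**THEOREM 4.2.** *Let the segmentation be $\epsilon$-sufficient with $m$ segments, let $0<\zeta<1$, and let $n\ge H^2k^{3H}m^HK/(\epsilon\zeta)^2$. With probability at least $1-\zeta$, the following holds for all feasible allocation problems at once. The program is feasible, and each of its optimal solutions loses at most $3\epsilon$ in true reward and has true overdrafts at most $3\epsilon$.*

PROOF. Each $P_t$ has at most $(mk)^HK$ atoms, so its empirical version has expected $\ell^1$ error at most $\sqrt{(mk)^HK/n}$. Since $0\le w\le1$, the largest error of an estimated profile has expectation at most
$$Hk^H\sqrt{(mk)^HK/n}\le\epsilon\zeta .$$
By Markov's inequality, that error is at most $\epsilon$ with probability at least $1-\zeta$. On this event, some estimated profile is within $2\epsilon$ of the optimal profile, and it is feasible for the program. Passing from a solution's estimated profile to its true profile costs another $\epsilon$. □

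With the trees of Theorem 3.1 and fixed $H$ and $k$, the number of episodes and the number of variables $w(h)$ are both $K^{O(1/\epsilon^2)}$. Neither depends on the number of states.

## 5. LOWER BOUNDS

In both constructions below, the rewards and costs are fixed in advance. Only the budgets are unknown. They are constant in time, and each is either 1 (the resource is *open*) or 0 (it is *closed*).

We use the price $c=R-\sum_{i\text{ closed}}C_i$, which will take values in $[-1,1]$. In both constructions some deterministic optimal policy for $c$ avoids the closed resources. Regret therefore equals lost reward plus total overdraft, and a modeler who knows the budgets needs only $k$ segments. The bounds apply to randomized segmentations as well.

**LEMMA 5.1.** *Let $y_1,\dots,y_n$ be independent and uniform on an alphabet of size at least two. Let $u$ be a random label with at most $m$ values, where $\ln m\le n/8$. Then for some $j$, every guess of $y_j$ from $u$ is wrong with probability at least $1/4$.*

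PROOF. By independence, the mutual informations satisfy $\sum_jI(y_j;u)\le\ln m$. So $I(y_j;u)\le1/8$ for some $j$. By Pinsker's inequality, the law of $(y_j,u)$ is within $1/4$ in total variation of the product of its marginals. Under the product law, a guess succeeds with probability at most $1/2$. □

### 5.1 Departmental Budgets

Here an outcome is either nothing or a contact by one department. A contact earns 1 and uses one unit of that department's resource.

**THEOREM 5.1.** *Let $(\lambda,\beta)=(k,\gamma)$. If $k$ is a power of two, one may instead take $(\lambda,\beta)=(\frac1{10}k\log_2k,\ \gamma/2)$. Let $b$ be an integer with $0\le b\le H-2$, let $\epsilon\le\gamma\beta^b/7$, and let $K\ge k^{4b}\epsilon^{-16}$. There is a population with $k$ actions and $K$ outcomes in which every $\epsilon$-sufficient segmentation satisfies*
$$\ln m\ge\frac{\gamma^2(\lambda\beta^2)^b}{1100\,\epsilon^2}\,\ln K .$$

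PROOF. A *scheme* with length $n$ and gap $\Delta$ is an MDP in which the customer reaches a department after a fixed number of moves. It comes with an initial distribution $\mu_y$ for each $y\in\{0,1\}^n$, and a set $O_{j,v}$ of departments for each $j\le n$ and $v\in\{0,1\}$. For some number $\alpha$, the optimal probability of reaching $O_{j,v}$ from $\mu_y$ must equal $\alpha$ if $y_j=v$, and be at most $\alpha-\Delta$ otherwise.

**Claim 1.** *For integers $r,N\ge1$ there is a scheme with no moves, length $rN$, gap $\Delta=1/\sqrt{3N}$ and at most $2^r(2N)^4$ departments.*

*Proof of Claim 1.* Take a 4-wise independent family of at most $(2N)^4$ vectors $\xi\in\{\pm1\}^N$. Such a family is obtained by taking one bit of each value of a polynomial of degree at most 3, over a binary field of size between $N$ and $2N$. A department is a pair $(e,\xi)$ with $e\in\{\pm1\}^r$, and we associate with it the vector $g=(e_l\xi_i)_{l\le r,\,i\le N}$.

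Comparing second and fourth moments gives $E|\langle\xi,v\rangle|\ge\|v\|_2/\sqrt3$. Hence, for $v=(v_1,\dots,v_r)\in\mathbb R^{rN}$,
$$\max_g\langle g,v\rangle\ge E\sum_l|\langle\xi,v_l\rangle|\ge\Delta\|v\|_1 .$$
By separation, the convex hull of the vectors $g$ contains $[-\Delta,\Delta]^{rN}$. Choose $\mu_y$ so that $Eg_j=(-1)^{y_j}\Delta$ for all $j$, and let $O_{j,v}=\{g_j=(-1)^v\}$. The probability of this set is $(1+\Delta)/2$ if $y_j=v$, and $(1-\Delta)/2$ otherwise. □

**Claim 2.** *By adding one move, and multiplying the number of departments by at most $k^2$, we can do either of the following.*

*(a) Multiply the length by $k$ and keep the gap.*

*(b) If $k=2^\ell$, multiply the length by at least $k\ell/10$ and halve the gap.*

*Proof of Claim 2.* For (a), the new string is $(y^a)_{a\in A}$. Action $a$ starts the old scheme from $\mu_{y^a}$ and is recorded in the name of the department. Take $O_{(a,j),v}=\{a\}\times O_{j,v}$.

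For (b), identify $A$ with $\mathbb F_2^\ell$. Write a permutation $\psi$ of $A$ as the string of $M=k\ell$ bits $\psi(u)_i$. The Sauer–Shelah lemma [19] states that a family of more than $\sum_{i<t}\binom Mi$ binary strings of length $M$ realizes every pattern on some $t$ positions. Here
$$k!\ge2^{M/2}>2^{0.47M}\ge\sum_{i\le M/10}\binom Mi .$$
So permutations realize every pattern on a set $T$ of more than $M/10$ positions.

The new string is indexed by triples $(j,u,i)$ with $j\le n$ and $(u,i)\in T$. For each $j$, choose a permutation $\psi_j$ with $\psi_j(u)_i=y_{j,u,i}$ on $T$. After action $a$, a uniform $\xi\in\mathbb F_2^\ell$ is drawn, and the old scheme starts from the string
$$y'_j=\langle\xi,\psi_j^{-1}(a)\rangle,\qquad j\le n .$$
Both $a$ and $\xi$ are recorded in the name of the department. Take
$$O_{(j,u,i),v}=\{(a,\xi,z):\ a_i=v,\ z\in O_{j,\langle\xi,u\rangle}\}.$$

No action achieves more than $\alpha$. If $y_{j,u,i}=v$, the action $\psi_j(u)$ achieves $\alpha$. Otherwise, every action with $a_i=v$ has $\psi_j^{-1}(a)\ne u$. For such an action $y'_j\ne\langle\xi,u\rangle$ with probability $1/2$, so it achieves at most $\alpha-\Delta/2$. The remaining actions achieve zero. □

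Now put $r=\lceil\frac12\log_2K\rceil$ and $N=\lfloor(\gamma\beta^b/7\epsilon)^2\rfloor\ge1$. Start from Claim 1 and apply the appropriate part of Claim 2 $b$ times. The resulting length is $n\ge\lambda^brN$.

A customer's initial state is a uniform $y\in\{0,1\}^n$. The first action declares a bit $v$: one action declares 0 and the others declare 1. The scheme is then run from $\mu_y$, with $v$ recorded in the name of the department. In period $b+1$ that department may contact the customer, and nothing happens afterwards. The number of outcomes is at most $1+2k^{2b}2^r(2N)^4\le K$.

For an index $j$, open exactly the departments $(v,z)$ with $z\in O_{j,v}$. Declaring $v\ne y_j$ then lowers the Q-value by at least $\gamma\beta^b/\sqrt{3N}$. Suppose that $\ln m\le n/8$, and choose $j$ by Lemma 5.1. The first term of (3) shows that every segment policy has regret at least
$$\frac{\gamma\beta^b}{4\sqrt{3N}}\ge\frac{7\epsilon}{4\sqrt3}>\epsilon .$$
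Sufficiency therefore requires $\ln m>n/8$. The theorem follows from $N\ge\gamma^2\beta^{2b}/(98\epsilon^2)$ and $r\ge0.72\ln K$. □

**COROLLARY 5.1.** *Let $m^*$ be the least number of segments that allows an $\epsilon$-sufficient randomized segmentation of every population with the given $k$, $K$, $H$ and $\gamma$.*

1. *Fix $k$, $\gamma$ and $H\ge2$, with $H<\infty$ or $\gamma k<1$. For $\epsilon\le\gamma/7$ and $K\ge\epsilon^{-16}$,*
$$\ln m^*=\Theta(\epsilon^{-2}\ln K).$$
2. *Let $\gamma=1$, $2\le H<\infty$, $\epsilon=2^{-H-1}$ and $K\ge k^{4H}\epsilon^{-16}$, with $k$ a power of two. For absolute constants $L,L'>0$,*
$$(L'k\ln k)^{H-2}\,\frac{\ln K}{1100}\le\ln m^*\le(Lk\ln k)^H\ln K .$$
3. *Let $H=\infty$, fix $k$ and $\gamma$ with $\gamma k\ge1$, and put $\theta=\ln k/\ln(1/\gamma)$. For small $\epsilon$ and $K\ge\epsilon^{-4\theta-16}$,*
$$\Omega\big(\epsilon^{-\max(2,\theta)}\ln K\big)\le\ln m^*\le O\big(\epsilon^{-2\theta}\ln^4(1/\epsilon)\ln K\big).$$

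*Parts 1 and 3 also hold for deterministic segmentations.*

PROOF. Part 1 combines Theorem 3.1 with Theorem 5.1 at $b=0$. Part 2 combines Theorem 4.1 at $p=3$ with the second choice of $(\lambda,\beta)$ at $b=H-2$.

For the lower bound in Part 3, use the first choice of $(\lambda,\beta)$, both with $b=0$ and with the largest $b$ such that $\gamma^{b+1}\ge7\epsilon$. For the upper bound, truncate at the least $H'$ with $2\gamma^{H'}/(1-\gamma)\le\epsilon/2$, and apply Theorem 3.1 with accuracy $\epsilon/2$. Then $\Gamma\le H'^2(\gamma k)^{H'}=O(\epsilon^{1-\theta}\ln^2(1/\epsilon))$. □

### 5.2 Stationary Populations

In the preceding construction a policy can change the population drastically. One might hope that the premise of [1], a stable population, removes the exponential cost. It does not. In the next theorem every action preserves $\mu$, which implies both parts of the strong stationarity condition of [1].

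**THEOREM 5.2.** *For every $d\ge1$ there is a population with at most $4d$ actions and $2d+2$ outcomes that has the following properties.*

1. *For every action $a$, $\sum_s\mu(s)\tau(\cdot|s,a)=\mu$.*
2. *Under every policy and in every period, the law of the state is at most $2d\,\mu$.*
3. *If $H\ge d+2$, $\gamma\ge1-\frac1{d+2}$ and $\epsilon\le\frac1{30(d+2)}$, every $\epsilon$-sufficient segmentation has $\ln m>2^{d-3}$.*

PROOF. Choose a prime $q$ with $d<q\le2d$. A state consists of a stage $i\in\{0,\dots,d+1\}$ and a multilinear polynomial $f$ over $\mathbb F_q$. At stage 0 its variables are $X_1,\dots,X_d$. At stage $i\ge1$ they are $X_i,\dots,X_d$, so at the last stage $f$ is a constant. Under $\mu$ the stage is uniform, and so is the polynomial given the stage.

An action is a pair $(v,u)\in\{0,1\}\times\mathbb F_q$. The stage advances cyclically, as follows.

* At stage 0, $f$ is replaced by $f-u$.
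* At stage $i$ with $1\le i\le d$, one unit of resource $(i,v)$ is used. A uniform $r\in\mathbb F_q$ is then drawn, and $f$ is replaced by $f|_{X_i=r}-u(r-v)$.
* At stage $d+1$, a sale worth 1 occurs if $f=0$. A fresh uniform polynomial is then drawn for stage 0.

The outcomes are the $2d$ resources, a sale, and nothing.

Substituting a value for $X_i$ is a surjective linear map, and subtracting a constant is a bijection. Both take uniform polynomials to uniform polynomials, which proves Property 1. The stage and the nonconstant coefficients evolve independently of the actions. A policy can thus affect only the constant coefficient, which has $q$ values. This proves Property 2.

For $j\in\{0,1\}^d$, open the resources $(i,j_i)$ and close the others. Cycles have fixed length and start afresh, so they can be optimized separately. A cycle that uses a closed resource has return at most zero, since the penalty precedes the sale. An optimal policy may therefore be taken to play $v=j_i$ at each stage $i$.

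At a stage $i\ge1$, define the *error* as $e=f(j_i,\dots,j_d)$. For $i\le d$, write $f=f_0+X_if_1$. After action $(j_i,u)$, the new error is
$$e'=e+\big(f_1(j_{i+1},\dots,j_d)-u\big)(r-j_i).$$
If $e=0$, a suitable $u$ ensures that $e'=0$. If $e\ne0$, then $e'$ is a nonzero affine function of $r$, whatever $u$ is. It then vanishes with probability at most $1/q$.

Consequently, choosing $u=f(j)$ at stage 0 allows a certain sale. After any other choice, the sale is lost with probability at least $(1-1/q)^d$.

The $2^d$ values $f(j)$ of a uniform multilinear polynomial are independent and uniform. Suppose that $\ln m\le2^{d-3}$, and apply Lemma 5.1 to the customers who start at stage 0. For some $j$, the first term of (3) gives every segment policy a regret of at least
$$\frac{\gamma^{d+1}(1-1/q)^d}{4(d+2)}\ge\frac{\exp(-2)}{4(d+2)}>\epsilon .$$
By Lemma 2.1, the segmentation is not $\epsilon$-sufficient. □

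Take $H=d+2$ and $\epsilon=1/(30H)$. Then $k$, $K$, $W$, $1/\epsilon$ and the density ratio in Property 2 are all $O(H)$. If the same ratio held for individual transitions, Theorem 3.3 would give polynomially many bits. Here $2^{\Omega(H)}$ bits are required, while knowledge of the budgets reduces the requirement to $O(\log H)$.

## 6. CONCLUDING REMARKS

Over a fixed horizon, modeling can precede constrained optimization at a cost logarithmic in the number of outcomes. Over long horizons the cost stays polynomial when $\gamma\kappa$ is bounded below 1, or when individual transitions are dominated by a moderate multiple of the population distribution. Without such conditions, integration can save exponentially many bits per customer, even in a strongly stationary population.

Two questions remain open. The exponent in Part 3 of Corollary 5.1 is determined only to within a factor of two. We also do not know whether the price schedules used in Theorem 3.1 can be found efficiently, or learned from batch data alone.
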